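\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Min}{Min_{th}}
\newcommand{\Max}{Max_{th}}
\newcommand{\Wb}{\overline{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{An asymptotically sharp local stability condition\\ for RED in a TCP mean field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RED (Random Early Detection) can make the queue of a router oscillate when its drop probability rises too steeply. Reynier studied this problem in a mean field model of TCP Reno users with a common propagation delay $T$ and a maximum window $W_{max}$. By an approximate linear analysis without queue averaging, he obtained the condition $\epsilon\,(T+\Max)\,W_{max}<\alpha^2\approx1.7$ on the slope $\epsilon$ of RED, whatever the load.

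We analyse the nonlinear model with its whole window distribution and its variable delay. Suppose that the maximum drop probability satisfies $p_{max}+2/W_{max}\le1/3$. We prove that every equilibrium between the two RED thresholds is locally exponentially stable if $\epsilon\,(T+\Min)\,W_{max}\le c$. Here $c=\pi$ without averaging, and $c$ is an explicit number in $(2,\pi)$ for any constant averaging rate. An instability theorem shows that $c$ is the best possible constant as $W_{max}\to\infty$. The proofs rest on a bound for the frequency response of the window distribution that holds for every loss rate and every finite $W_{max}$.
\end{abstract}

\noindent\textbf{Keywords:} TCP, AQM, RED, mean field, stability.

\tableofcontents

\section{Introduction}

\subsection{The RED tuning problem}
A router running RED \cite{FJ} drops packets with a probability that depends on an average of its queue size. This probability rises linearly from $0$ at a threshold $\Min$ to $p_{max}$ at a threshold $\Max$. We measure queues in seconds and write
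\[
\epsilon=\frac{p_{max}}{\Max-\Min}
\]
for the slope. A large slope lets a short queue control many users. But users learn of a loss one round trip late, so too large a slope destabilizes the queue. The operator does not know the load in advance and needs the largest slope that is safe at all loads.

\subsection{Previous works and motivation}
The mean field model of \cite{BMR,MR} describes a large population of users by the distribution of their windows. Reynier \cite{R} added a maximum window $W_{max}$, and the fact that a busy router paces the acknowledgements. For RED without averaging, his main result \cite[Theorem 4]{R} is the stability condition
\begin{equation}\label{old}
\epsilon<\frac{\alpha^2}{(T+\Max)\,W_{max}},\qquad \alpha^2\approx1.7,
\end{equation}
where $T$ is the propagation delay.

The derivation of (\ref{old}) supposes that a perturbation shifts all windows by the same amount, and it replaces the delay factor by its first order expansion. It therefore leaves open whether the model itself is stable under (\ref{old}). It also leaves open the best constant and the effect of averaging. We address these three questions.

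\subsection{Outline}
Section \ref{sec:model} recalls the model and defines stability. Section \ref{sec:fixed} collects the properties of the fixed point. Section \ref{sec:stab} bounds the response of the windows, justifies the linearization and proves the stability conditions. Section \ref{sec:num} evaluates them for the router considered in \cite{R}.

\subsection{New results}
Let $\lambda\in(0,\infty]$ be the averaging rate of RED, with $\lambda=\infty$ when there is no averaging. For $\Lambda\in(0,\infty]$ define $\theta(\Lambda)\in(0,\pi/2]$ and $c(\Lambda)$ by
\begin{equation}\label{cdef}
\theta\tan\theta=\Lambda,\qquad c(\Lambda)=\frac{2\theta}{\sin\theta}.
\end{equation}
The function $c$ increases from $c(0^+)=2$ to $c(\infty)=\pi$.

Our main result is Theorem \ref{thm:main}. Put $R_0=T+\Min$ and suppose that $p_{max}+2/W_{max}\le1/3$. If
\[
\epsilon\le\frac{c(\lambda R_0)}{R_0\,W_{max}},
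\]
then every equilibrium between the thresholds is locally exponentially stable for the nonlinear equations. Conversely, if $\epsilon R_0\,(W_{max}-28/\theta(\lambda R_0)^2)>c(\lambda R_0)$, the equilibria near the onset of congestion are unstable. Without averaging, $\alpha^2$ in (\ref{old}) thus becomes $\pi$ and $\Max$ becomes $\Min$. The new bound is optimal up to a factor $1+O(1/W_{max})$.

Theorem \ref{thm:load} gives conditions of the same kind at each separate load. Both results come from Theorem \ref{thm:disk}, which confines the exact transfer function of the window distribution to an explicit disk. All our stability statements are local and concern one bottleneck with a common propagation delay.

\section{Model and equations}\label{sec:model}
We take the equations of \cite{R} in the regime where the queue is neither empty nor full. We write $W=W_{max}\in(0,\infty)$, $\id(w)=w$, and $\langle D,\varphi\rangle=\int\varphi\,dD$.

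\subsection{Window sizes}
A window $w\in[0,W]$ grows at speed $A(t)$ until it reaches $W$. It is halved at rate $A(t)\kappa(t)w$, where $\kappa(t)$ is the loss probability reported to the users. Let $D_t$ be the law of this process and $F(t)=\langle D_t,\id\rangle$ its mean. For $\varphi\in C^1[0,W]$,
\begin{equation}\label{pde}
\frac{d}{dt}\langle D_t,\varphi\rangle=A(t)\langle D_t,L_{\kappa(t)}\varphi\rangle,
\end{equation}
where
\[
L_\kappa\varphi=\varphi'\,\mathbf 1_{\{w<W\}}+\kappa J\varphi,\qquad
J\varphi(w)=w\bigl(\varphi(w/2)-\varphi(w)\bigr).
\]
This is the weak form of the two equations of \cite{R} for the density and for the mass at $W$.

\subsection{Delay, queue and losses}
Let $C$ be the capacity per user, $B(t)$ the arrival rate per user, $Q(t)$ the queueing delay and $K(t)$ the drop probability. The feedback acting at time $t$ comes from packets that reached the router at time $\tau(t)$. With $T>0$, the equations are
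\begin{gather}
\tau(t)+T+Q(\tau(t))=t,\qquad \kappa(t)=K(\tau(t)),\qquad
A(t)=\frac{C}{(1-\kappa(t))F(\tau(t))},\label{delay}\\
\dot F=B-\frac{C}{1-\kappa},\qquad C\dot Q=(1-K)B-C,\label{queue}\\
K=f(\tilde Q),\qquad \dot{\tilde Q}=\lambda(Q-\tilde Q).\label{red}
\end{gather}
The factor $C$ in front of $\dot Q$ converts seconds into packets, as in the linearized equations of \cite{R}. The rate $\lambda$ is a constant. The value $\lambda=\infty$ means $\tilde Q=Q$, and corresponds to the RED weight $w_q=1$. For RED, $f(q)=\epsilon(q-\Min)$ on $[\Min,\Max]$.

The mean window is also the number of packets in flight per user:
\begin{equation}\label{flight}
F(t)=\int_{\tau(t)}^tB(s)\,ds.
\end{equation}
Equations (\ref{delay}) and (\ref{queue}) give $B(\tau)\dot\tau=C/(1-\kappa)$, so both sides of (\ref{flight}) have the same derivative. Hence (\ref{flight}) is a constraint on the initial state only. At equilibrium it is the Little formula used in \cite{R}.

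\subsection{Definition of stability}
Consider a constant solution $(D,Q^e,F^e)$ of (\ref{pde})--(\ref{flight}), and let $R^e=T+Q^e$. We call it an \emph{equilibrium} if $Q^e>0$, $f$ is $C^2$ near $Q^e$, and
\[
k:=f(Q^e)\in(0,1),\qquad \epsilon:=f'(Q^e)>0.
\]
The state at time $t$ consists of $D_t$ and of the Lipschitz functions $Q,\tilde Q,F$ on $[t-2R^e,t]$. Its distance to the equilibrium is
\[
d(t)=\|D_t-D\|_{TV}+\bigl\|(Q-Q^e,\tilde Q-Q^e,F-F^e)\bigr\|_{\mathrm{Lip}[t-2R^e,t]},
\]
where the last norm is the supremum plus the Lipschitz constant.

An initial state must satisfy $F(0)=\langle D_0,\id\rangle$ and (\ref{flight}) at $t=0$, with $K=f(\tilde Q)$ and $B=C(1+\dot Q)/(1-K)$ in the past. If $\lambda=\infty$, it must also satisfy $\tilde Q=Q$.

The equilibrium is \emph{stable} if there are $c_1,\nu>0$ such that, whenever $d(0)$ is small enough, the solution exists for all $t\ge0$ and $d(t)\le c_1e^{-\nu t}d(0)$. It is \emph{unstable} if, for some $\delta>0$, there are solutions with $d(0)$ arbitrarily small along which $|\tilde Q-Q^e|$ reaches $\delta$.

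Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the model and the equilibrium.

\section{Fixed point}\label{sec:fixed}

\subsection{Window distribution}
Let $P_t$ be the Markov semigroup of the window process with $A=1$ and $\kappa=k$.

\begin{Lem}\label{lem:fixed}
The semigroup has a unique invariant law $D$. For some $\mu>0$ and all bounded measurable $\varphi$,
\begin{equation}\label{mix}
\|P_t\varphi-\langle D,\varphi\rangle\|_\infty\lesssim e^{-4\mu t}\|\varphi\|_\infty.
\end{equation}
Moreover $D=p(w)\,dw+M\delta_W$, with $M>0$ and $p>0$ on $(0,W)$. For continuous $\psi$,
\begin{equation}\label{mixture}
\int_0^Wp(w)\psi(w)\,dw=k\int y\left(\int_{y/2}^y\psi(w)\,dw\right)D(dy).
\end{equation}
\end{Lem}

\begin{proof}
From any starting point, with probability at least $e^{-kW^2}$ there is no halving during a time $W$, and the process is then at $W$. This is Doeblin's condition. It gives existence, uniqueness, (\ref{mix}) and $M>0$.

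Apply $\langle D,L_k\varphi\rangle=0$ to a primitive $\varphi$ of $\psi$. It shows that $\int_{[0,W)}\psi\,dD$ equals the right side of (\ref{mixture}). So $D$ has the density $p(w)=k\int_{(w,2w]}y\,D(dy)$ on $[0,W)$, a formula that appears in \cite{R}. Since $M>0$, this density is positive on $[W/2,W)$. By induction on dyadic intervals, it is positive on $(0,W)$.
\end{proof}

\subsection{Equilibrium values}
Let $F^e,F_2^e,F_3^e$ be the first three moments of $D$, and put
\[
\Wb=F_2^e/F^e\le W.
\]
This is the mean window of the sender of a random packet. Taking $\psi=1$ in (\ref{mixture}), and using (\ref{delay}), (\ref{queue}) and (\ref{flight}), we get
\begin{equation}\label{equil}
1-M=\frac{kF_2^e}{2},\qquad CR^e=(1-k)F^e,\qquad A^e=\frac1{R^e}.
\end{equation}
In particular $M\to1$ and $\Wb\to W$ as $k\to0$. For RED, every $Q^e\in(\Min,\Max)$ is an equilibrium queue for exactly one value of $C$, that is, for exactly one load.

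\section{Stability analysis}\label{sec:stab}
We fix an equilibrium and set
\[
a=\frac{\Wb}{2},\qquad b=\frac1{1-k},\qquad g=\epsilon R^e,\qquad
\eta=\frac1{\lambda R^e}\ge0,\qquad \theta=\theta(\lambda R^e).
\]

\subsection{Response of the window distribution}
The relative decrease of the mean window after a short burst of losses, and its Laplace transform, are
\[
h(t)=-\frac{\langle D,JP_t\,\id\rangle}{F^e},\qquad G(z)=\int_0^\infty e^{-zt}h(t)\,dt.
\]
Since $J$ vanishes on constants, (\ref{mix}) gives $|h(t)|\lesssim e^{-4\mu t}$. So $G$ is analytic for $\Re z>-4\mu$.

We bound $G$ by an energy method. For a continuous function $v:[0,W]\to\mathbb C$, write $v_*(w)=v(w/2)$ and $Iv(w)=\int_{w/2}^wv$. Define
\begin{align*}
\ell(v)&=MW\,v(W/2)+\int_0^W\Bigl(\frac w2\,v_*+Iv\Bigr)p\,dw,\\
E(v)&=\frac{MW}2|v(W/2)|^2
+\Re\int_0^W\Bigl(\frac w2\bigl(|v|^2-\bar vv_*+|v_*|^2\bigr)+\bar v\,Iv\Bigr)p\,dw.
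\end{align*}
By (\ref{mixture}), $p$ is a positive mixture of indicator functions of intervals $[y/2,y]$. This reduces the next inequality to a single interval, where $k$ and $W$ play no role.

\begin{Lem}\label{lem:energy}
For every continuous $v$, $\ |\ell(v)|^2\le2F^eE(v)$.
\end{Lem}

\begin{proof}
Both sides are additive over the real and imaginary parts of $v$, so we take $v$ real. It suffices to prove
\begin{equation}\label{affine}
E(v)-2\ell(v)+2F^e\ge0,
\end{equation}
because the lemma follows by applying (\ref{affine}) to all real multiples of $v$.

We have $F^e=MW+\int wp\,dw$. Put $s=v-2$. On expanding, the left side of (\ref{affine}) becomes $\frac12MW\,s(W/2)^2+\int\psi\,p\,dw$, where
\[
\psi=\frac w2\bigl(s^2-ss_*+s_*^2\bigr)+s\,Is+2ws+2w.
\]
By (\ref{mixture}), it is enough to show that $\int_{y/2}^y\psi\ge0$ for every $y>0$ and every continuous $s$. By a dilation we may take $y=2$.

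In the rest of the proof, integrals without limits are over $[1,2]$. Let $S(w)=\int_1^ws$. For $w\in[1,2]$ we have $Is(w)=S(w)+\frac12\int_w^2s_*$. Hence
\[
\int s\,Is=\frac12S(2)^2+\frac12\int s_*S.
\]
The terms of $\int\psi$ that contain $s_*$ are therefore
\begin{align*}
\frac12\int\bigl(ws_*^2-s_*(ws-S)\bigr)&\ge-\frac18\int\frac{(ws-S)^2}{w}\\
&=-\frac18\int ws^2+\frac18S(2)^2-\frac18\int\frac{S^2}{w}.
\end{align*}
By Cauchy--Schwarz, $S(w)^2\le(w-1)\int s^2$, so $\int S^2/w\le\frac12\int ws^2$. We also have $\int ws=S(2)+\int(w-1)s$ and $\int2w=3$. Collecting terms and completing the squares gives
\begin{align*}
\int\psi&\ge\int\Bigl(\frac5{16}ws^2+2(w-1)s\Bigr)+\Bigl(\frac58S(2)^2+2S(2)\Bigr)+3\\
&\ge-\frac{16}5\int(w-1)^2-\frac85+3=\frac13.\qedhere
\end{align*}
\end{proof}

\begin{Thm}\label{thm:disk}
For every $k\in(0,1)$ and every finite $W$,
\begin{equation}\label{disk}
G(z)=\frac az-\frac{1-\Theta(z)}{z^2},
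\end{equation}
where $\Theta$ is analytic and $|\Theta|\le1$ on $\Re z\ge0$. In particular $\Re G(i\omega)\ge0$ for all real $\omega$.
\end{Thm}

\begin{proof}
On $C[0,W]$, the flow $\varphi\mapsto\varphi(\min(\cdot+t,W))$ has generator $\varphi\mapsto\varphi'$, with domain $\{\varphi\in C^1:\varphi'(W)=0\}$. The generator $L_k$ of $P_t$ is a bounded perturbation of it and has the same domain. For $\Re z\ge0$, the integral
\[
u_z=\int_0^\infty e^{-zt}P_t(\id-F^e)\,dt
\]
converges by (\ref{mix}). It lies in this domain and solves $(z-L_k)u_z=\id-F^e$. The equation shows that $u_z$ is $C^2$. Differentiating it, we find that $v=u_z'$ satisfies
\begin{equation}\label{veq}
zv-v'+kw\Bigl(v-\frac12v_*\Bigr)+k\,Iv=1,\qquad v(W)=0.
\end{equation}
By (\ref{mixture}),
\[
\frac1k\int pv\,dw=-\langle D,Ju_z\rangle=F^eG(z),\qquad \frac1k\int p\,dw=F^ea.
\]
For $\varphi\in C^1$ with $\varphi(W)=0$, the same formula gives
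\begin{equation}\label{ibp}
-\frac1k\int p\,\varphi'\,dw=MW\varphi(W/2)+\int w(\varphi_*-\varphi)\,p\,dw.
\end{equation}

Let $z=i\omega$. First integrate (\ref{veq}) against $p/k$, using (\ref{ibp}) with $\varphi=v$. Then integrate it against $\bar vp/k$ and take real parts, using (\ref{ibp}) with $\varphi=|v|^2$. The two results are
\[
\ell(v)=F^e\bigl(a-zG(z)\bigr),\qquad E(v)=F^e\,\Re G(z).
\]
Define $\Theta(z)=1-az+z^2G(z)$, so that (\ref{disk}) holds. On the imaginary axis, $\Theta=1-z\ell(v)/F^e$ and $\Re(z\ell(v))=\omega^2E(v)$. By Lemma \ref{lem:energy},
\[
|\Theta(i\omega)|^2=1-\frac{\omega^2}{(F^e)^2}\bigl(2F^eE(v)-|\ell(v)|^2\bigr)\le1.
\]
Since $G$ is bounded on $\Re z\ge0$, the function $\Theta$ grows at most polynomially there. The Phragm\'en--Lindel\"of principle extends the bound to the half-plane. Finally $\Re G(i\omega)=\Re(1-\Theta)/\omega^2\ge0$ for $\omega\ne0$, and the case $\omega=0$ follows by continuity.
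\end{proof}

The bound on $\Theta$ cannot be lowered. As $k\to0$, $h(t)$ tends to $(W/2-t)_+$ and $\Theta(z)$ tends to $e^{-zW/2}$.

\subsection{Stability equations}
In this subsection the unit of time is $R^e$. Thus $T<1$, $C=(1-k)F^e$ and $f'(Q^e)=g$. Put
\[
q=Q-Q^e,\qquad x=\tilde Q-Q^e,\qquad n=(F-F^e)/F^e,
\]
so that $\eta\dot x+x=q$. Let
\[
m(t)=b\,\mathbf 1_{[0,1)}(t)+h(t-1)\mathbf 1_{[1,\infty)}(t).
\]
A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$. The characteristic function of the equilibrium is
\begin{equation}\label{char}
\Delta(z)=1+\eta z+g\,\hat m(z)
=1+\eta z+g\Bigl(b\,\frac{1-e^{-z}}z+e^{-z}G(z)\Bigr).
\end{equation}
For $\nu\ge0$ we write $[y]_\nu(t)=\sup_{0\le s\le t}e^{-\nu(t-s)}|y(s)|$. Note that $e^{\nu t}[y]_\nu(t)$ is nondecreasing.

\begin{Lem}\label{lem:local}
There is $\delta_0>0$ with the following properties.
\begin{enumerate}
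\item[(a)] If $d(t_0)\le\delta_0$, the solution extends uniquely to $[t_0,t_0+T]$, and $d\lesssim d(t_0)$ on this interval.
\item[(b)] If $d\le\delta_0$ on $[0,t]$ and $0\le\nu\le\mu$, then $[d]_\nu(t)\lesssim e^{-\nu t}d(0)+[x]_\nu(t)$.
\item[(c)] Under the assumptions of (b), on $[0,t]$ we have
\begin{equation}\label{volterra}
\eta\dot x+x+g\,m*x=r_0+r,
\end{equation}
with $|r_0(s)|\lesssim e^{-\mu s}d(0)$ and $|r|\lesssim[d]_0\,[d]_\nu$. If $x=0$ on $[-2,0]$, then $r_0(s)=\langle D_0-D,P_s\,\id\rangle/F^e$.
\end{enumerate}
\end{Lem}

\begin{proof}
We start with three exact relations. Let $\sigma(t)=\int_0^tA$. In the time scale $\sigma$, the generator of the windows is $L_k$ plus the bounded operator $(\kappa-k)J$. For bounded measurable $\varphi$, Duhamel's formula gives
\begin{multline}\label{duhamel}
\langle D_t-D,\varphi\rangle=\langle D_0-D,P_{\sigma(t)}\varphi\rangle\\
+\int_0^tA(s)(\kappa(s)-k)\langle D_s,JP_{\sigma(t)-\sigma(s)}\varphi\rangle\,ds.
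\end{multline}
Equations (\ref{pde}) and (\ref{queue}) give
\begin{equation}\label{deriv}
\begin{aligned}
\dot F&=A\,\langle D_t-D,L_k\,\id\rangle+A\,(\kappa-k)\langle D_t,J\,\id\rangle,\\
\dot q&=\frac{1-K}C\,\dot F+\frac{\kappa-K}{1-\kappa}.
\end{aligned}
\end{equation}
Finally, $t-\tau(t)=1+q(\tau(t))$, so (\ref{flight}) reads
\begin{equation}\label{flight2}
n(t)=q(t)+\int_{\tau(t)}^t(1+\dot q)\,\frac{K-k}{1-K}\,ds.
\end{equation}

(a) For $\delta_0$ small, the map $s\mapsto s+T+Q(s)$ is increasing and bi-Lipschitz on $[t_0-2,t_0]$, and its image contains $[t_0,t_0+T]$. So the state at $t_0$ determines $\tau$, $\kappa$ and $A$ on the latter interval, with $|\kappa-k|+|A-1|\lesssim d(t_0)$. These functions determine $D_t$ and $F$. By (\ref{duhamel}) started at $t_0$, and by (\ref{deriv}), $\|D_t-D\|_{TV}+|\dot F|\lesssim d(t_0)$.

The second line of (\ref{deriv}) and (\ref{red}) now form an ordinary differential system. It is Lipschitz in $(q,x)$ near $0$ and measurable in $t$, and its right side at $0$ is $O(d(t_0))$. Existence, uniqueness and the bound follow from Carath\'eodory's theorem and Gronwall's lemma.

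(b) Take $\delta_0$ so small that $A\ge1/2$. By (\ref{mix}) and (\ref{duhamel}),
\[
\|D_t-D\|_{TV}\lesssim e^{-2\mu t}d(0)+\int_0^te^{-2\mu(t-s)}\sup_{[s-2,s]}|x|\,ds
\lesssim e^{-\nu t}d(0)+[x]_\nu(t).
\]
The same bound follows for $n$, then for $\dot F$ and $\dot q$ by (\ref{deriv}), and for $q$ by (\ref{flight2}). It also holds for $\dot x$, which equals $(q-x)/\eta$ if $\eta>0$ and $\dot q$ if $\eta=0$. The bound multiplied by $e^{\nu t}$ is nondecreasing, so it holds for $[d]_\nu(t)$ as well.

(c) We have $|\tau(t)-(t-1)|\le d(t)$, and $x$ has Lipschitz constant at most $d(t)$ on $[t-2,t]$. Hence $\kappa(t)-k=g\,x(t-1)+O(d(t)^2)$, and (\ref{flight2}) becomes
\begin{equation}\label{n1}
n(t)=q(t)+gb\int_{t-1}^tx(s)\,ds+O(d(t)^2).
\end{equation}
Next, $|\sigma(t)-\sigma(s)-(t-s)|\lesssim(t-s)[d]_0(t)$. Also $\partial_tP_t\,\id=P_tL_k\,\id$ is $O(e^{-4\mu t})$ uniformly in $w$, because $\langle D,L_k\,\id\rangle=0$.

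In (\ref{duhamel}) with $\varphi=\id$, replace $D_s$ by $D$, $A$ by $1$, $\kappa(s)-k$ by $g\,x(s-1)$, and $\sigma$ by the identity. The total error is at most a constant times
\[
[d]_0(t)\Bigl(te^{-2\mu t}d(0)+\int_0^t(1+t-s)e^{-2\mu(t-s)}d(s)\,ds\Bigr)
\lesssim[d]_0(t)\,[d]_\nu(t).
\]
Therefore
\begin{equation}\label{n2}
n(t)=\frac{\langle D_0-D,P_t\,\id\rangle}{F^e}-g\int_0^th(t-s)\,x(s-1)\,ds
+O\bigl([d]_0(t)[d]_\nu(t)\bigr).
\end{equation}
Equate (\ref{n1}) and (\ref{n2}) and use $q=\eta\dot x+x$. Moving the contributions of $x$ at negative times into $r_0$ gives (\ref{volterra}).
\end{proof}

We use the Paley--Wiener theorem in the following form \cite[Chapter 2, Theorem 4.1]{GLS}. If $j\in L^1([0,\infty),e^{-st}dt)$ and $1+\hat j$ has no zero in $\Re z\ge s$, then $(1+\hat j)^{-1}-1$ is the Laplace transform of a function in the same space.

\begin{Thm}\label{thm:lin}
If $\Delta$ has no zero in $\Re z\ge0$, the equilibrium is stable. If $\Delta$ has a zero in $\Re z>0$, the equilibrium is unstable.
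\end{Thm}

\begin{proof}
By the Riemann--Lebesgue lemma, $\hat m(z)\to0$ as $|z|\to\infty$ in $\Re z\ge-\mu$. So $\Delta$ has finitely many zeros in that half-plane.

Suppose that $s\ge-\mu$, that $1+\eta s>0$, and that $\Delta$ has no zero in $\Re z\ge s$. Apply the Paley--Wiener theorem to $\hat j=g\hat m/(1+\eta z)$. It shows that $1/\Delta$ is the transform of a measure $\Pi$ with $\int e^{-st}|\Pi|(dt)<\infty$. Solving (\ref{volterra}) gives
\begin{equation}\label{solve}
x=x_0+\Pi*(r_0+r),\qquad |x_0(t)|\lesssim e^{st}|x(0)|,
\end{equation}
where $x_0$ has transform $x(0)\,\eta(1+\eta z)^{-1}(1+\hat j)^{-1}$.

\emph{Stability.} Take $s=-\nu$ with $\nu>0$ small. As long as $d\le\delta_0$, formula (\ref{solve}) and Lemma \ref{lem:local}(b,c) give
\[
[d]_\nu(t)\lesssim e^{-\nu t}d(0)+[d]_0(t)\,[d]_\nu(t).
\]
So there are $\delta_1,c_1>0$ such that $[d]_0(t)\le\delta_1$ implies $d(t)\le c_1e^{-\nu t}d(0)$. If $d(0)$ is small enough, this estimate and Lemma \ref{lem:local}(a) keep $d\le\delta_1$ for a further time $T$. Induction on intervals of length $T$ gives the estimate for all $t$.

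\emph{Instability.} We follow the bootstrap method of Guo and Strauss \cite{GS}. Let $z_0$ be a zero of $\Delta$ with largest real part, and put $\xi=\frac34\Re z_0>0$. Then (\ref{solve}) holds with $s=2\xi$.

The function $u_{z_0}$ is not affine. Otherwise $v\equiv v(W)=0$, which contradicts (\ref{veq}). Choose its real or imaginary part that is not affine, and subtract the projection of that part on the affine functions in $L^2(D)$. Since $p>0$, we obtain a real continuous function $\psi$ with
\[
\langle D,\psi\rangle=\langle D,\psi\,\id\rangle=0,\qquad \langle D,\psi u_{z_0}\rangle\ne0.
\]
For small $\delta>0$, start from the equilibrium past and from $D_0=(1+\delta\psi)D$. This is an allowed initial state, and $d(0)\lesssim\delta$. By (\ref{solve}), $x=\delta X+\Pi*r$, where $X$ is continuous and independent of $\delta$, and
\[
\Delta(z)\hat X(z)=\langle D,\psi u_z\rangle/F^e\qquad\text{for large }\Re z.
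\]
If $e^{-\xi t}X(t)$ were bounded, this identity would extend to $z_0$, where it fails. So $e^{-\xi t}X(t)$ is unbounded. Define
\[
H(t)=\max_{0\le s\le t}e^{\xi(t-s)}\bigl(1+|X(s)|\bigr).
\]
Then $H(s)\le e^{-\xi(t-s)}H(t)$ for $s\le t$, and there are times $t_j\to\infty$ with $H(t_j)=1+|X(t_j)|\to\infty$.

Suppose that $d\le\delta_0$ and $|x|\le2\delta H$ on $[0,t]$. Lemma \ref{lem:local}(b,c) with $\nu=0$ gives $[d]_0\lesssim\delta H$ on $[0,t]$, and hence $|r(s)|\lesssim\delta^2H(t)^2e^{-2\xi(t-s)}$. It follows that
\[
|x(t)-\delta X(t)|\lesssim\delta^2H(t)^2.
\]
Fix $\delta_2>0$ small, independently of $\delta$. If $\delta H(t)\le\delta_2$, we get $|x(t)-\delta X(t)|\le\delta H(t)/4$, and Lemma \ref{lem:local}(a) keeps $d\le\delta_0$ up to time $t+T$. By continuity of $x$ and $H$, both assumptions therefore persist as long as $\delta H\le\delta_2$.

Now take $\delta=\delta_2/H(t_j)$, which tends to $0$. For large $j$ we have $|X(t_j)|\ge H(t_j)/2$, and so $|x(t_j)|\ge\delta_2/4$.
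\end{proof}

\subsection{Roots of the characteristic equation}
By (\ref{cdef}), $\cos\theta=\eta\theta\sin\theta$. Consequently
\begin{equation}\label{theta}
\theta+\arctan(\eta\theta)=\frac\pi2,\qquad
\rho_0:=\frac\theta{\sin\theta}=\theta\sqrt{1+\eta^2\theta^2}\le\frac\pi2.
\end{equation}

\begin{Lem}\label{lem:stable}
If $g\max(a,b)\le\rho_0$, then $\Delta$ has no zero in $\Re z\ge0$.
\end{Lem}

\begin{proof}
We first exclude zeros $z=i\omega$. By symmetry we may take $\omega\ge0$. For $\omega\le\theta$,
\[
\Re\bigl(e^{i\omega}\Delta(i\omega)\bigr)
=(\cos\omega-\eta\omega\sin\omega)+gb\,\frac{\sin\omega}\omega+g\,\Re G(i\omega).
\]
The first term is nonnegative, the second is positive, and the third is nonnegative by Theorem \ref{thm:disk}. So $\Delta(i\omega)\ne0$.

For $\omega\ge\theta$, formula (\ref{disk}) and $|\Theta|\le1$ give
\[
\Re\Delta(i\omega)\ge1-gU,\qquad
U=(a-b)\frac{\sin\omega}\omega+\frac{1-\cos\omega}{\omega^2}.
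\]
Here $\sin\omega/\omega\le1/\rho_0$, and the last term of $U$ is at most $1/2$. Also $b/\rho_0\ge2b/\pi>1/2$. There are three cases.
\begin{itemize}
\item If $a\ge b$, then $U\le(a-b)/\rho_0+1/2<a/\rho_0$.
\item If $a<b$ and $\omega\le\pi$, then $U\le1/2<b/\rho_0$.
\item If $a<b$ and $\omega>\pi$, then $U\le b/\pi+2/\pi^2<2b/\pi\le b/\rho_0$.
\end{itemize}
In each case $gU<1$, so $\Delta(i\omega)\ne0$.

The same argument applies when $g$ is replaced in (\ref{char}) by any $g'\in(0,g]$. For $g'=0$, the function $1+\eta z$ has no zero in $\Re z\ge0$. On this half-plane $|1+\eta z|\ge1$ and $\hat m\to0$ at infinity, so the zeros lie in a bounded set independent of $g'$. By the argument principle, their number does not depend on $g'\in[0,g]$. It is therefore $0$.
\end{proof}

\begin{Lem}\label{lem:unstable}
If $g\,(a-14b/\theta^2)\ge\rho_0$, then $\Delta$ has a zero in $\Re z>0$.
\end{Lem}

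\begin{proof}
By (\ref{disk}), $ze^z\Delta(z)=e^zZ_1(z)+gZ_2(z)$, where
\[
Z_1=z(1+\eta z)+gb,\qquad Z_2=a-b-\frac{1-\Theta(z)}z.
\]
Consider the rectangle $0\le\Re z\le S$, $\ \theta/2\le\Im z\le3\pi/2$, with $S$ large. On it $\Im Z_1>0$. Since adding $gb$ lowers the argument,
\[
0<\arg Z_1<\frac\pi2+\arctan(\eta\Im z).
\]
The hypothesis and $\theta^2<3$ give $a-b>11/\theta^2$. Hence
\[
|Z_2-(a-b)|\le\frac4\theta<\frac{4\theta}{11}(a-b)<(a-b)\sin\frac\theta2.
\]
So $Z_2\ne0$ and $|\arg Z_2|<\theta/2$. With principal logarithms, the function
\[
\Phi(z)=z+\log Z_1-\log(gZ_2)-i\pi
\]
is analytic on the rectangle, and its zeros are zeros of $\Delta$.

The bounds on the arguments and (\ref{theta}) give $\Im\Phi<0$ on the bottom side and $\Im\Phi>0$ on the top side. For $S$ large, $\Re\Phi>0$ on the right side. We show that $\Phi$ takes no value in $[0,\infty)$ on the left side. The image of the boundary then winds once around $0$, which proves the lemma.

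Suppose that $\Phi(i\omega)=\log t$ with $t\ge1$. Then $e^{i\omega}Z_1=-tgZ_2$, which can be written
\begin{equation}\label{left}
\rho\,e^{i\chi}=g\bigl(tZ_2(i\omega)+be^{i\omega}\bigr),
\end{equation}
with $\rho=\omega\sqrt{1+\eta^2\omega^2}$ and $\chi=\omega+\arctan(\eta\omega)-\pi/2$. Since $|\Theta|\le1$,
\[
0\le\Im Z_2(i\omega)\le\frac2\omega,\qquad \Re Z_2(i\omega)\ge a-b-\frac1\omega.
\]
If $\omega\le\theta$, then $-\pi/2<\chi\le0$, while the right side of (\ref{left}) has positive imaginary part. So $\omega>\theta$, and $0<\omega-\theta\le\chi<3\pi/2$. Now (\ref{left}) gives
\[
\rho\cos\chi\ge gt\Bigl(a-2b-\frac1\theta\Bigr)>0,\qquad
\rho\sin\chi\le gt\Bigl(b+\frac2\theta\Bigr).
\]
In particular $\chi<\pi/2$. We also have $\rho\le\rho_0(\omega/\theta)^2\le\rho_0(1+\chi/\theta)^2$. Using $(1+u)^{-2}\ge1-2u$ for $u\ge0$, and $\chi\le\tan\chi$, we obtain
\[
\rho_0\ge\frac{\rho\cos\chi}{(1+\chi/\theta)^2}
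\ge\rho\cos\chi-\frac2\theta\,\rho\sin\chi
\ge gt\Bigl(a-b\,\frac{2\theta^2+3\theta+4}{\theta^2}\Bigr).
\]
For $\theta\le\pi/2$ we have $2\theta^2+3\theta+4<14$. The last member therefore exceeds $\rho_0$, a contradiction.
\end{proof}

\subsection{Stability conditions}

\begin{Thm}\label{thm:load}
Consider an equilibrium with loss probability $k$ and slope $\epsilon$, for any finite $W_{max}$ and any $\lambda\in(0,\infty]$. It is stable if
\[
\epsilon R^e\max\Bigl(\Wb,\frac2{1-k}\Bigr)\le c(\lambda R^e).
\]
It is unstable if
\[
\epsilon R^e\Bigl(\Wb-\frac{28}{(1-k)\,\theta(\lambda R^e)^2}\Bigr)\ge c(\lambda R^e).
\]
\end{Thm}

\begin{proof}
Since $c(\lambda R^e)=2\rho_0$, these are the hypotheses of Lemmas \ref{lem:stable} and \ref{lem:unstable}. Apply Theorem \ref{thm:lin}.
\end{proof}

By (\ref{equil}), the load dependent condition $\epsilon<kC/(1-M)$ of \cite[Theorem 3]{R} reads $\epsilon R^e\Wb<2(1-k)$. When $\Wb\ge2/(1-k)$ and $\lambda=\infty$, Theorem \ref{thm:load} replaces $2(1-k)$ by $\pi$.

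\begin{Cor}
Let $W_{max}\ge4$. If $\epsilon\,(T+\Max)\,W_{max}\le2$, and in particular under (\ref{old}), every equilibrium of RED with $\Min<Q^e<\Max$ is stable for every $\lambda$.
\end{Cor}

\begin{proof}
We have $k\le\epsilon\Max<2/W\le1/2$, so $\max(\Wb,2/(1-k))\le W$. Moreover $R^e<T+\Max$ and $c>2$.
\end{proof}

A higher load lengthens the round trip, but it also shrinks the windows. The proof of the main theorem shows that the second effect compensates for the first, so that the bound is set at the onset of congestion.

\begin{Thm}\label{thm:main}
Consider RED with a finite $W_{max}$ and $\lambda\in(0,\infty]$. Put $R_0=T+\Min$, $\theta_0=\theta(\lambda R_0)$ and $c_0=c(\lambda R_0)\in(2,\pi]$.
\begin{enumerate}
\item[(i)] Suppose that $p_{max}+2/W_{max}\le1/3$ and
\[
\epsilon\le\frac{c_0}{(T+\Min)\,W_{max}}.
\]
Then, for every capacity $C$, every equilibrium with $\Min<Q^e<\Max$ is stable.
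\item[(ii)] If $\epsilon\,(T+\Min)\,(W_{max}-28/\theta_0^2)>c_0$, then every equilibrium with $Q^e>\Min$ close enough to $\Min$ is unstable.
\end{enumerate}
For $w_q=1$, $\Max=\beta T$ and $\Min=\gamma T$, the slope condition in (i) is
\[
p_{max}\le\frac{\beta-\gamma}{1+\gamma}\,\frac{\pi}{W_{max}}.
\]
\end{Thm}

\begin{proof}
(i) Since $k=\epsilon(Q^e-\Min)$ and $c_0>2$,
\[
\epsilon R^e=\epsilon R_0+k\le c_0\Bigl(\frac1W+\frac k2\Bigr).
\]
Also $c(\lambda R^e)\ge c_0$. By Theorem \ref{thm:load}, it suffices to prove
\begin{equation}\label{goal}
\Bigl(\frac1W+\frac k2\Bigr)\max\Bigl(\Wb,\frac2{1-k}\Bigr)\le1.
\end{equation}
As $k<p_{max}$, the first factor is at most $1/6$, and $2/(1-k)\le3$. This proves (\ref{goal}) when $\Wb\le6$.

If $\Wb>6$, Cauchy--Schwarz gives $F_3^e\ge\Wb F_2^e>6F_2^e$. Apply (\ref{mixture}) to $\psi(w)=w(W-w)$:
\[
WF^e-F_2^e=k\int\Bigl(\frac38Wy^3-\frac7{24}y^4\Bigr)D(dy)
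\ge\frac{kWF_3^e}{12}\ge\frac{kWF_2^e}2.
\]
Dividing by $WF^e$ gives (\ref{goal}).

(ii) As $Q^e\downarrow\Min$, we have $k\to0$, $R^e\to R_0$ and, by (\ref{equil}), $\Wb\to W$. The instability condition of Theorem \ref{thm:load} then holds by continuity.
\end{proof}

Fix $T$, $\lambda$ and the two thresholds. Let $\epsilon^*$ be the supremum of the slopes for which all equilibria between the thresholds are stable. For large $W_{max}$, the slope condition in (i) implies $p_{max}+2/W_{max}\le1/3$. Theorem \ref{thm:main} then gives
\[
\frac{c_0}{R_0\,W_{max}}\le\epsilon^*\le\frac{c_0}{R_0\,(W_{max}-28/\theta_0^2)}.
\]
So $c_0$ cannot be replaced by a larger constant. Since $c(0^+)=2$, the best constant valid for all averaging rates is $2$.

\section{Numerical results}\label{sec:num}
We evaluate Theorem \ref{thm:main} for the router of \cite[Section 5]{R}; no new simulation is involved. There $T=10$ ms, $\Min=0.4$ ms, $\Max=2$ ms and $W_{max}=64$. The link carries $1.17\times10^5$ packets per second, so a weight $w_q$ corresponds to $\lambda\approx-1.17\times10^5\log(1-w_q)$ per second.

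\begin{center}
\begin{tabular}{lccc}
\hline
& constant & stable at all loads & unstable at some load\\
& & if $p_{max}\le$ & if $p_{max}\ge$\\
\hline
Condition (\ref{old}), $w_q=1$ & $1.72$ & $0.357\%$ & \\
Theorem \ref{thm:main}, $w_q=1$ & $\pi$ & $0.755\%$ & $0.92\%$\\
Theorem \ref{thm:main}, $w_q=0.002$ & $2.50$ & $0.60\%$ & $0.92\%$\\
Theorem \ref{thm:main}, any $w_q$ & $2$ & $0.48\%$ & \\
\hline
\end{tabular}
\end{center}

For $w_q=1$, the guaranteed range is more than doubled. The value $p_{max}=0.5\%$, chosen in \cite{R} from simulations, lies outside (\ref{old}) and is now covered by a proof. The same simulations show small oscillations in some cases at $0.75\%$, just below our bound. Our theorem gives local stability of the equations at that value. It says nothing about the size of the basin of attraction, or about the effect of packet noise and time discretization.

\section{Conclusion}
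In the mean field model with a common propagation delay, the largest RED slope that is locally stable at all loads is $c(\lambda R_0)/(R_0W_{max})$, up to a relative error $O(1/W_{max})$ when the other parameters are fixed. The constant is $\pi$ without averaging, and averaging never brings it below $2$. The bound is set at the onset of congestion, when almost all windows are at their maximum.

\section{Related Works}

\subsection{TCP modeling}
The mean field model was introduced in \cite{BMR}, after the fluid model of \cite{MGT}, and its convergence was proved in \cite{MR}. The version with a maximum window and paced acknowledgements is due to Reynier \cite{R}. We take it as given and do not derive it from a finite system. The idea of a load independent condition governed by $W_{max}$ is also his. An integral relation like (\ref{flight}) underlies the ACK-clocking models of Jacobsson, Tang and their coauthors \cite{J,T}, who apply it to delay based protocols.

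\subsection{Control theory applied to TCP}
Linear stability conditions for TCP with RED or related controllers are given in \cite{HMTG,LPWD,MMN}. Manjunath and Raina \cite{MaR} treat Compound TCP. They obtain a necessary and sufficient condition without averaging and observe that averaging can harm stability. These works describe each source by a scalar equation and set its rate equal to its window divided by the round trip time. Their conditions therefore do not apply to (\ref{pde})--(\ref{flight}), for which we know of no improvement on \cite{R}.

The number $\theta/\sin\theta$ is the classical gain margin of a delayed integrator with a first order filter. Without the filter it is the bound $\pi/2$ of Hayes \cite{H}. What we add is that this margin governs the full window distribution, uniformly in the load.

\subsection{The window process at a fixed loss rate}
Convergence rates for the process without a maximum window are obtained by coupling in \cite{CMP,B}. Monmarch\'e \cite{Mo} uses weighted energies of the gradient, integrated against the invariant law and combined with the variance. Our form $E$ is the dissipation of a gradient energy of this kind. We have not found Lemma \ref{lem:energy} or Theorem \ref{thm:disk} in the literature.

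\section{Further Works}
The two conditions of Theorem \ref{thm:load} leave a gap at finite window sizes, and the gap is wide when the averaging is very slow. Closing it requires more information on $\Theta$ than its modulus. We also leave open the size of the basin of attraction and the case of users with different propagation delays.

\end{document}
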